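\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Last}{\mathit{Last}}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{\bf Tight Bounds for Mutual Exclusion\\ that Leaves Idle Nodes Alone\\
(How Far Path Reversal Can Be Improved)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Naimi--Trehel mutual exclusion algorithm, based on path reversal, uses
$H_{n-1}$ messages per request on average. Lavault asked whether this is
optimal among tree-based algorithms. A fixed star does better, but it keeps
its centre busy for ever, whereas path reversal never involves a node that has
been idle for longer than the requester. We call algorithms with this property
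\emph{local}. We determine their message complexity in complete networks, for
requests that do not overlap in time and do not depend on the random bits of
the algorithm. The optimal amortized cost is $\Theta(\alpha(n))$, where
$\alpha$ is the inverse Ackermann function. The lower bound holds for
randomized algorithms with unbounded messages, and survives any primitive
recursive relaxation of locality. The upper bound is attained by a randomized
generalization of path reversal with one pointer per node, and by a
deterministic variant that uses more memory. Under uniform requests, another
local generalization has constant average cost, so Lavault's question has a
negative answer even for local algorithms. Single requests remain expensive:
every local algorithm has one of expected cost at least $H_{n-1}$, and of cost
at least $n-1$ if the algorithm is deterministic.
\end{abstract}

\section{Introduction}

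In the \emph{mutual exclusion problem}, $n$ nodes which communicate by
messages must take turns in a \emph{critical section} (CS). A common solution
is to pass a single token, and the difficulty is then to find it.

In the algorithm $\mathcal A$ of Naimi and Trehel \cite{nta}, every node but
one has a pointer $\Last$, and these pointers form a tree. A request follows
the pointers to the root, which hands over the token. All the nodes on the way
are redirected to the requester, which becomes the new root. This
transformation, \emph{path reversal}, is also used in the shared memory system
of Li and Hudak \cite{lh}, and is close to Fowler's compression of forwarding
addresses \cite{fo}. Ginat, Sleator and Tarjan \cite{gst} proved a tight
amortized bound of $\lg n$ on its cost. For uniformly random requests,
$\mathcal A$ uses $H_{n-1}=1+\frac12+\dots+\frac1{n-1}$ messages on average
\cite{nta,la}. Lavault \cite[Section 6]{la} asked whether $\mathcal A$ is
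average-case optimal among tree-based algorithms, and thought it likely.

Taken literally, the question has an easy answer: Raymond's algorithm \cite{ra}
on a star uses at most four messages per request. But the centre of the star
then works for ever, even if it never wants the resource. Algorithm
$\mathcal A$ has no such defect. \emph{A request involves only the requester
and nodes which have been in the CS since the requester last was.} Thus a group
of nodes which are the latest users of the resource can go on sharing it with
no outside help. We call an algorithm with this property \emph{local}. It is a
strict form of what Raynal \cite{rb} calls adaptivity. The permission-based
algorithm of Carvalho and Roucairol \cite{cr} is local too, and uses up to
$2(n-1)$ messages per request. General schemes which contain both $\mathcal A$
and Raymond's algorithm are given in \cite{hmr,kw}, but their members need not
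be local; see also the survey \cite{tl}. We know of no earlier local algorithm
with sublogarithmic amortized cost, and of no superconstant lower bound for the
class.

The present paper finds the price of locality. As in the analyses of
\cite{gst,nta}, costs are measured on requests that do not overlap in time.
The requests are chosen independently of the random bits of the algorithm, and
the costs of randomized algorithms are expectations. The results are as
follows.

\begin{center}
\begin{tabular}{l|c|c|l}
messages per request & $\mathcal A$ & best local algorithm & \\ \hline
amortized & $\Theta(\log n)$ & $\Theta(\alpha(n))$
 & Corollary \ref{cor:main}\\
average, uniform requests & $H_{n-1}$ & $\Theta(1)$
 & Theorem \ref{th:unif}\\
worst request, deterministic & $\le n$ & $\ge n-1$
 & Theorem \ref{th:single}\\
worst request, randomized & & $\ge H_{n-1}$
 & Theorem \ref{th:single}
\end{tabular}
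\end{center}

The first line is the main result. Its lower bound assumes nothing about
tokens, trees or message sizes. It still holds if a request by the $k$-th most
recent user may involve the $f(k)$ most recent users, for any fixed primitive
recursive function $f$. Its upper bound is reached by an algorithm
$\mathcal B$ which keeps the tree and the search of $\mathcal A$, but
redirects the pointers differently, with the help of a table of $O(\log n)$
entries in the token. The results are asymptotic: the constants we prove for
$\mathcal B$ do not show it to be better than $\mathcal A$ at practical sizes.

Several ideas come from elsewhere. Lemma \ref{le:hot} is the ``hot spot lemma''
of Wattenhofer and Widmayer \cite{ww}, who used it to bound the load of the
busiest node in distributed counting. Our lower bound turns an execution into
a problem of covering by intervals. For such problems inverse-Ackermann bounds
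go back to Yao \cite{ya} and Alon and Schieber \cite{as}, and a hard query
distribution for a related problem was given by Pettie \cite{pe}. Cutting the
past into time scales is the chronogram idea of Fredman and Saks \cite{fs}.
The analysis of $\mathcal B$ is modelled on Tarjan's analysis of path
compression \cite{ta}, with random levels as in skip lists \cite{pu} and
randomized linking \cite{gklt}. Our proofs do not rely on results from these
papers.

Section 2 defines local algorithms and proves two lemmas about them. Section 3
contains the lower bounds. Section 4 describes and analyses $\mathcal B$, and
Section 5 treats uniform requests. The deterministic variant is given in the
Appendix.

\section{Local algorithms}

\subsection{Definitions and notation}

\begin{description}
\item[\rm\sl (i)] The network is complete, reliable and asynchronous. A node
takes a step only when it issues a request, receives a message or leaves the
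CS. States and messages may have any size. Random bits are part of the initial
states. For every value of these bits, an algorithm must serve all requests
and must never let two nodes be in the CS together.

\item[\rm\sl (ii)] In a \emph{sequential execution}, a request is issued only
when the CS is empty and no message is in transit. The resulting events
(deliveries, and the exit from the CS) take place in the order of their
creation, until none is left. The $t$-th request is said to occur at
\emph{time} $t$. Its \emph{cost} is the number of messages sent, which we
assume finite. Its \emph{participants} are the requester and the receivers of
these messages, so their number is at most the cost plus one.

\item[\rm\sl (iii)] The nodes are kept in \emph{recency order}: an initial
order is fixed, and after each request the requester moves to the front. The
\emph{rank} of a node is its position, rank 1 being the most recent.

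\item[\rm\sl (iv)] If $C(m)$ is the largest expected total cost of a fixed
sequence of $m$ requests, the \emph{amortized cost} of the algorithm is
$\limsup_{m\to\infty}C(m)/m$.

\item[\rm\sl (v)] We write $g^{(i)}$ for the $i$-th iterate of $g$. For
integers $x\ge1$, let $A_0(x)=x+1$ and $A_{j+1}(x)=A_j^{(x+1)}(x)$, and let
$\alpha(n)=\min\{j:A_j(1)\ge n\}$. The value $A_j(x)$ increases with $j$ and
with $x$, and $A_2(x)=2^{x+1}(x+1)-1$. Applying the definition twice gives
\begin{equation}\label{eq:ack}
A_{j+2}(x)\ \ge\ A_j^{(x^2)}(x).
\end{equation}
It is classical that every primitive recursive function is bounded by some
$A_j$.
\end{description}

\begin{definition}
Let $f$ be a nondecreasing integer function with $f(k)\ge k$. An algorithm is
\emph{$f$-local} if, in every sequential execution and for every value of the
random bits, all participants in a request by a node of rank $k$ have rank at
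most $f(k)$. Ranks are taken just before the request. The algorithm is
\emph{local} if this holds with $f(k)=k$.
\end{definition}

In $\mathcal A$, started from a star whose centre has rank 1, every pointer
leads to a more recent node. Indeed, the requester loses its pointer when it
moves to the front, and all new pointers lead to it. A request therefore visits
nodes of decreasing rank, and $\mathcal A$ is local.

\subsection{Two lemmas on participants}

\begin{lemma}[cf.\ \cite{ww}]\label{le:hot}
Two consecutive requests of a sequential execution have a common participant.
\end{lemma}
\begin{proof}
Suppose not. Run the first request until its requester enters the CS, and
delay its remaining events. The participants of the second request are in the
same states as if the first had been completed. So the second request can run
until its requester also enters the CS, a contradiction.
\end{proof}

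The next lemma says that a request cannot jump over a moment of the past unless
an earlier request has prepared the jump.

\begin{lemma}\label{le:cross}
In a sequential execution of an $f$-local algorithm, let $x$ be the requester
at time $t$. Let $g\le t-2$, and let $k$ be the rank of $x$ just after time
$g$. Then some participant of request $t$ took part in one of the requests
$g+1,\dots,t-1$, and had rank at most $f(k)$ just after time $g$.
\end{lemma}
\begin{proof}
Let $Q$ be the set of participants of the requests $g+1,\dots,t-1$. By Lemma
\ref{le:hot}, some node of $Q$ takes a step in request $t$. Let $y$ be the
first to do so. If $y=x$, we are done. Otherwise, all earlier steps of request
$t$ are taken by nodes whose states did not change during the requests
$g+1,\dots,t-1$. Had $x$ made its request immediately after time $g$, the same
steps would have been taken, and $y$ would have received a message. By
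$f$-locality, $y$ had rank at most $f(k)$ at that moment.
\end{proof}

\section{Lower bounds on the message complexity of local algorithms}

\subsection{Amortized cost}

\begin{theorem}\label{th:lower}
Let $n\ge3$ and $N=\lfloor n/3\rfloor$. Let $c\ge0$ be an integer such that
$3f(3x)\le A_c(x)$ for all $x\ge2$. There is a random sequence of $4N$
requests, depending only on $n$ and $c$, with the following property. Whatever
requests came before, every $f$-local algorithm, randomized or not, sends in
expectation at least
\[
\frac{\alpha(n)-c-36}{32}
\]
messages per request when it serves the sequence sequentially. For local
algorithms one may take $c=2$.
\end{theorem}

\begin{proof}
Let $\kappa=\lfloor(\alpha(n)-c-3)/2\rfloor$. We may assume $\kappa\ge2$,
since otherwise the bound is negative. Let $J=c+2\kappa$. Since
$J+2<\alpha(n)$ and $A_J(1)\ge\kappa$, we have
\[
n>A_{J+2}(1)=A_{J+1}\bigl(A_J(A_J(1))\bigr)\ge A_2(A_J(\kappa))
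\ge 3A_J(\kappa),
\]
and so $A_J(\kappa)\le N$.

\medskip\noindent\emph{A random time scale.}
Put $G_j=A_{c+2(\kappa-j)}$ for $0\le j\le\kappa$. Define a random chain
$D_0\le D_1\le\dots\le D_\kappa$ by $D_0=\kappa$ and
\[
D_j=G_j^{(I_j)}(D_{j-1}),\qquad
I_j\text{ uniform in }\{0,1,\dots,D_{j-1}^2-1\}.
\]
Let $L=D_\kappa$. By (\ref{eq:ack}), $G_j(D_j)\le G_{j-1}(D_{j-1})$. Since
$G_\kappa=A_c$ and $G_0=A_J$, it follows that
\begin{equation}\label{eq:chain}
3f(3L)\ \le\ G_j(D_j)\ \le\ N\qquad(0\le j\le\kappa).
\end{equation}

\noindent\emph{The sequence.}
Number the times of the sequence $1,\dots,4N$. The $N$ requests at times
$N+3,N+6,\dots,4N$ are called \emph{probes}. The other $3N$ requests are called
\emph{fresh}, and are made by $3N$ distinct nodes in a fixed order. For the
probe at time $t$ we draw a new, independent chain. The requester is the most
recent node which made its fresh request in $[t-3L,t-L]$ and has not yet made
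a probe.

Such a node exists. By (\ref{eq:chain}) the window $[t-3L,t-1]$ lies within
the sequence. It contains at most $L$ probes, hence at least $2L$ fresh
requests. At most $L-1$ of these are later than $t-L$, and at most $L$ of their
requesters have already made a probe.

\medskip\noindent\emph{Arcs.}
An \emph{arc} is a pair $(a,s)$, with $1\le a\le s\le4N$, such that the
requester of time $a$ participates in request $s$. Let $e_s$ be the number of
arcs $(\cdot,s)$, let $e=\sum_se_s$, and let $M$ be the total cost of the
sequence. Each node requests at most twice in the sequence, so
\begin{equation}\label{eq:arcs}
e\ \le\ 2(M+4N).
\end{equation}

Fix a probe, with time $t$ and requester $x$, and fix $1\le j\le\kappa$. Put
$g=t-D_{j-1}$ and $R=f(3L)$. Then $t-L\le g\le t-2$. The fresh request of $x$
lies in $[t-3L,g]$, so $x$ has rank at most $3L$ just after time $g$. By Lemma
\ref{le:cross}, some participant $y$ of the probe took part in a request $s$
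with $g<s<t$, and had rank at most $R$ just after time $g$.

The window $(g-2R,g]$ lies within the sequence, by (\ref{eq:chain}). It
contains at least $R$ fresh requests, made by distinct nodes. So $y$ made a
request at some time $a$ in this window. We have found arcs $(a,s)$ and
$(a,t)$ with
\begin{equation}\label{eq:found}
t-D_{j-1}<s<t\qquad\text{and}\qquad D_{j-1}\le t-a<3R\le G_j(D_j).
\end{equation}

Say that step $j$ of the probe is \emph{blocked} if there is an arc $(a',s')$
with
\[
t-D_{j-1}<s'<t\qquad\text{and}\qquad D_j\le t-a'<G_j(D_j).
\]
If step $j$ is not blocked, then (\ref{eq:found}) gives an arc $(a,t)$ with
$D_{j-1}\le t-a<D_j$. These ranges are disjoint for different $j$. Hence $e_t$
is at least the number of steps of the probe that are not blocked. If $b$
denotes the number of blocked steps over all probes, then
\begin{equation}\label{eq:count}
\kappa N\ \le\ e+b.
\end{equation}

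\noindent\emph{Few steps are blocked.}
The chain of the probe at time $t$ is independent of the execution before time
$t$. Condition on that execution and on $D_{j-1}=d$. The range
$[D_j,G_j(D_j))$ is then chosen uniformly among the $d^2$ disjoint ranges
$[G_j^{(i)}(d),G_j^{(i+1)}(d))$, $0\le i<d^2$. For each arc, $t-a'$ lies in at
most one of them. Therefore
\[
\Pr\{\text{step $j$ at time $t$ is blocked}\}\ \le\
\sum_{d\ge\kappa}\Pr\{D_{j-1}=d\}\;\frac1{d^2}\sum_{t-d<s<t}\E(e_s).
\]
Sum over the probes. For a given $d$, each $s$ occurs at most $d$ times, so the
sum is at most $\E(e)/\kappa$. Summing over $j$ gives $\E(b)\le\E(e)$.

Now (\ref{eq:count}) yields $\E(e)\ge\kappa N/2$, and (\ref{eq:arcs}) yields
\[
\frac{\E(M)}{4N}\ \ge\ \frac{\kappa}{16}-1\ \ge\ \frac{\alpha(n)-c-36}{32}.
\]
The last assertion holds because $9x\le A_2(x)$ for $x\ge2$.
\end{proof}

Independent copies of the sequence can be concatenated. So the bound applies to
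the amortized cost, and no initial set-up can help.

\subsection{Cost of a single request}

Lavault \cite[Lemma 3.1]{la} derives the value $H_{n-1}$ from the generating
function
\[
P_n(z)=\prod_{j=1}^{n-1}\frac{z+j-1}{j}.
\]
The same polynomial gives a lower bound for every local algorithm.

\begin{theorem}\label{th:single}
Let $n\ge2$. There is a random sequence of requests such that, for every local
algorithm which serves it sequentially, the cost of the last request is at
least a random variable with probability generating function $P_n(z)$. Hence
every local algorithm has a request of expected cost at least $H_{n-1}$, and
every deterministic one has a request of cost at least $n-1$.
\end{theorem}

\begin{proof}
Fix the random bits of the algorithm. Let $x_1,\dots,x_n$ be a uniformly random
ordering of the nodes, and let $S_j=\{x_1,\dots,x_j\}$. The sequence consists
of phases $n-1,n-2,\dots,0$, followed by a last request by $x_n$. In phase
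$j\ge1$, the nodes of $S_j$ request once each, in the order of their names. In
phase $0$, node $x_1$ requests again.

After phase $j\ge1$, the set $S_j$ occupies the first $j$ ranks, and by
locality the later phases involve only nodes of $S_j$. Thus $x_j$ takes no step
in the phases after phase $j-1$. The phases $n-1,\dots,j-1$ are determined by
$x_n,\dots,x_j$. Hence \emph{the state of $x_j$ before the last request is a
function of $x_n,\dots,x_j$}. Moreover, $x_1$ is the only participant of phase
$0$, so by Lemma \ref{le:hot} it participates in the last request.

Let $J_0=n$. As long as $J_i>1$, let $x_{J_{i+1}}$ be the first node of
$S_{J_i-1}$ to receive a message during the last request. Suppose $J_i=j>1$.
Until this message is received, only $x_n,\dots,x_j$ take steps. So the values
$J_0,\dots,J_i$ and the name of the receiver are determined by
$x_n,\dots,x_j$. Given these nodes, the ordering of $S_{j-1}$ is uniform.
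Therefore $J_{i+1}$ is uniform in $\{1,\dots,j-1\}$.

The cost is at least the number of steps this chain takes to reach 1. Let
$Q_j(z)$ be the generating function of the number of steps from $j$. Then
$Q_1=1$ and $(j-1)Q_j=z(Q_1+\dots+Q_{j-1})$. Subtracting consecutive equations
gives $(j-1)Q_j=(z+j-2)Q_{j-1}$, so $Q_n=P_n$. Finally,
$P_n'(1)=H_{n-1}$, and the coefficient of $z^{n-1}$ is positive.
\end{proof}

In particular, the $O(n)$ worst case of $\mathcal A$
\cite[Proposition 3.1]{la} cannot be improved by any deterministic local
algorithm.

\section{Amortized message complexity of algorithm $\mathcal B$}

\subsection{The algorithm}

Each node $v$ has a fixed \emph{level} $\ell(v)\in\{1,\dots,\Lambda\}$. The
levels are the vertices of a fixed \emph{guide tree} $\Gamma$, known to all
nodes, with root 1 and parent function $\pi$. This tree is numbered in
preorder, so that the descendants of a level $q$, including $q$, form an
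interval of integers starting at $q$.

As in $\mathcal A$, the node of rank 1 holds the token and is called the
\emph{root}. Every other node has one pointer $\Last$, to a more recent node.
The most recent node of each level is the \emph{leader} of that level; in
particular the root is a leader. For a node $v$ other than the root, let $h(v)$
be the highest level of a node more recent than $v$. The \emph{target}
$\tau(v)$ is defined by two rules.
\begin{description}
\item[\rm (R1)] If $v$ is not a leader, $\tau(v)$ is the leader of level
$h(v)$.
\item[\rm (R2)] If $v$ is a leader, consider the proper ancestors of $\ell(v)$
in $\Gamma$ whose leaders exist and are more recent than $v$. Then $\tau(v)$ is
the leader of the nearest such ancestor. If there is none, $\tau(v)$ is the
root.
\end{description}
In both cases $\tau(v)$ is a leader more recent than $v$.

Each node keeps a \emph{stamp}, the time of its last request; the initial
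stamps encode the initial order. The token carries a table with the name and
stamp of the leader of each level. From this table and its own level and stamp,
a node can compute its target.

A request by the root needs no message. A request by another node $x$ is served
as follows.
\begin{enumerate}
\item A message with the name and level of $x$ follows the pointers to the
root. Each node on the way remembers the sender.
\item The root enters $x$ in the table as the leader of level $\ell(x)$, with
a new largest stamp.
\item The token travels back along the path. Every node $v\ne x$ of the path
sets $\Last(v):=\tau(v)$, computed from the new table. Node $x$ takes its new
stamp, deletes its pointer and enters the CS.
\end{enumerate}
Initially the table is correct, and the pointers form any tree in which they
lead to more recent nodes, for example the star.

Algorithm $\mathcal B$ is local, and a request costs twice the number of edges
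of its path. If a \emph{word} is large enough for a name or a stamp, a node
stores $O(1)$ words besides the token, and the token has $O(\Lambda)$ words.
For $\Lambda=1$ the pointer transformation is exactly path reversal.

\paragraph{Remark (overlapping requests).}
Algorithm $\mathcal B$ extends to arbitrary executions without changing the
sequential ones. Call a node \emph{busy} while it is in the CS or awaits the
answer to a request that it has issued or forwarded. A busy node refuses
incoming requests, and the refusal travels back along the path. A request that
succeeds thus holds its whole path, and transforms the tree as above. A refused
requester acquires an auxiliary lock, implemented by a separate copy of
$\mathcal A$. It tells all nodes to refuse other requests and to postpone their
own, and collects acknowledgements. It then retries until it succeeds, which
must happen because the other attempts die out. Finally it withdraws its order,
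collects acknowledgements again, and releases the lock. The unique token
ensures exclusion, and the lock ensures that every request is served. We claim
no cost bound for such executions.

\subsection{Analysis}

Let $n\ge4$ and $\Lambda=\lceil\lg n\rceil+1$. The nodes draw their levels
independently, once and for all, with
\[
p_q=\Pr\{\ell(v)\ge q\}=2^{1-q}\qquad(1\le q\le\Lambda).
\]
The guide tree is the one given by the next lemma.

\begin{lemma}\label{le:guide}
There is a guide tree of height at most $\alpha(n)$ such that
$\sum_{q=2}^{\Lambda}2^{-\pi(q)}\le3$.
\end{lemma}
\begin{proof}
We show by induction on $j$ that, whenever $1\le r<s\le A_j(r)$, the integers
of $[r,s)$ carry a tree in preorder, of height at most $j$, in which each
vertex $q$ has at most $q+1$ children. For $j=0$ the tree is a single vertex.
To pass from $j$ to $j+1$, let $r_i=A_j^{(i)}(r+1)$. Then
$r_{r+1}\ge A_{j+1}(r)\ge s$. So the nonempty intervals among
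$[r_i,\min(r_{i+1},s))$, $0\le i\le r$, partition $[r+1,s)$. Make their trees
the subtrees of $r$.

Now take $r=1$, $j=\alpha(n)$ and $s=\Lambda+1\le n$. The sum is at most
$\sum_{r\ge1}(r+1)2^{-r}=3$.
\end{proof}

A node $v$ which is not a leader has $h(v)\ge\ell(v)$. We call it \emph{tied}
if $h(v)=\ell(v)$, and \emph{climbing} otherwise. For a climbing node, let
$q(v)$ be the smallest level exceeding $\ell(v)$ on the path from 1 to $h(v)$
in $\Gamma$. Thus
\[
\pi(q(v))\ \le\ \ell(v)\ <\ q(v)\ \le\ h(v).
\]
The pointer of a climbing node is \emph{good} if $\ell(\Last(v))\ge q(v)$. The
pointer of a tied node or of a leader is \emph{good} if $\Last(v)=\tau(v)$.
All other pointers are \emph{bad}. A pointer which has just been set to its
target is good.

\begin{lemma}\label{le:run}
A path of good pointers has at most $2\alpha(n)+2$ edges.
\end{lemma}
\begin{proof}
The good pointer of a tied node or of a leader leads to a leader. So the path
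leaves first some climbing nodes, then at most one tied node, and then only
leaders. If $v$ and $w$ are consecutive climbing nodes of the path, then
\[
q(v)\le\ell(w)<q(w)\le h(w)\le h(v).
\]
The descendants of $q(v)$ form an interval which contains $h(v)$. Hence $q(w)$
is a proper descendant of $q(v)$. So at most $\alpha(n)$ edges leave climbing
nodes. An edge which leaves a leader goes to a proper ancestor level or to the
root, so there are at most $\alpha(n)+1$ such edges.
\end{proof}

A request \emph{spoils} a node $v$ outside its path if the pointer of $v$ is
good before the request and bad after it. In the next lemma, ``between'' means
strictly between $x$ and $v$ in the new recency order.

\begin{lemma}\label{le:spoil}
If a request by $x$ spoils $v$, then one of the following holds.
\begin{description}
\item[\rm (a)] $v$ was the leader of level $\ell(x)$.
\item[\rm (b)] $\ell(v)=\ell(x)$, and no node between has a higher level.
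\item[\rm (c)] For some $q\ge2$, we have $\pi(q)\le\ell(v)<q\le\ell(x)$, and no
node between has level $q$ or higher.
\item[\rm (d)] For some $q\ge2$, we have $\ell(x)=\pi(q)$ and $\ell(v)\ge q$,
and no node between has level exactly $q$.
\item[\rm (e)] No node between has level $1$.
\end{description}
\end{lemma}
\begin{proof}
The set of nodes more recent than $v$ either stays the same or gains $x$. So
$v$ cannot become a leader, and $h(v)$ cannot decrease. If $v$ ceases to be a
leader, (a) holds. Three cases remain.

\emph{Node $v$ was not a leader and is now tied.} Then it was tied before. Its
target, the leader of level $\ell(v)$, has changed. So $\ell(x)=\ell(v)$, and
(b) holds.

\emph{Node $v$ was not a leader and is now climbing.} Let $q$ be the new value
of $q(v)$. Suppose that some node between has level at least $q$. Then the old
value of $h(v)$ lies between $q$ and the new value, so it is a descendant of
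$q$. Hence $v$ was already climbing, with the same value of $q(v)$, and its
pointer is still good. This is a contradiction, so no such node exists. Since
now $h(v)\ge q$, we get $\ell(x)\ge q$, and (c) holds.

\emph{Node $v$ was and remains a leader.} Then its target has changed. No node
more recent than $v$ has level $\ell(v)$. If the new target comes from the last
clause of (R2), no such node has an ancestor level of $\ell(v)$ either, and (e)
holds. Otherwise the new target is the leader of a proper ancestor $r$ of
$\ell(v)$. This leader must be $x$, for any other would have been the target
before. Let $q$ be the child of $r$ on the way to $\ell(v)$. Either
$q=\ell(v)$, or $q$ is a proper ancestor of $\ell(v)$ nearer than $r$. In both
cases no node more recent than $v$ has level $q$, and (d) holds.
\end{proof}

\begin{lemma}\label{le:sixteen}
In any fixed sequence of requests, each request spoils at most $16$ nodes in
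expectation.
\end{lemma}
\begin{proof}
The recency order does not depend on the levels. So the levels, read from $x$
in the new order, are independent. We bound the expected number of nodes $v$ in
each case of Lemma \ref{le:spoil}, by summing over the number $i$ of nodes
between.

Case (a) gives at most 1. In case (b), given $\ell(x)=r<\Lambda$, we get at
most $\sum_{i\ge0}(1-2^{-r})^i2^{-r}=1$; given $\ell(x)=\Lambda$, we get at
most $np_\Lambda\le1$. For a fixed $q$, case (c) gives at most
\[
p_q\sum_{i\ge0}(1-p_q)^i\,p_{\pi(q)}=2\cdot2^{-\pi(q)}.
\]
With $p'_q=\Pr\{\ell(v)=q\}\ge p_q/2$, case (d) gives at most
\[
2^{-\pi(q)}\sum_{i\ge0}(1-p'_q)^i\,p_q\le2\cdot2^{-\pi(q)}.
\]
Case (e) gives at most $\sum_{i\ge0}2^{-i}=2$. By Lemma \ref{le:guide}, the
total is at most $1+1+6+6+2$.
\end{proof}

\begin{theorem}\label{th:upper}
Let $n\ge4$. With the random levels and the guide tree above, algorithm
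$\mathcal B$ serves any fixed sequence of $m$ sequential requests with at most
$(4\alpha(n)+6)(17m+n)$ messages in expectation.
\end{theorem}
\begin{proof}
By Lemma \ref{le:run}, a path with $b$ bad pointers has at most
$(2\alpha(n)+3)(b+1)$ edges. After a request, no node of its path has a bad
pointer. So each traversal of a bad pointer can be charged to a distinct
initial pointer or spoiling. By Lemma \ref{le:sixteen}, the expected number of
such traversals is at most $n+16m$. Each edge costs two messages.
\end{proof}

Together with Theorem \ref{th:lower}, and with Theorem \ref{th:det} of the
Appendix, this gives the main result.

\begin{corollary}\label{cor:main}
Let $f$ be a fixed nondecreasing primitive recursive function with $f(k)\ge k$.
The least amortized cost of an $f$-local mutual exclusion algorithm, on
sequential requests, is $\Theta(\alpha(n))$. This is true both for
deterministic and for randomized algorithms.
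\end{corollary}

\section{Average message complexity under uniform requests}

We return to the setting of Lavault's question, where the requesters
$x_1,x_2,\dots$ are independent and uniformly distributed. Here two levels
suffice, and they need not be random.

Let $\Lambda=2$. Give level 2 to $K=\lceil\sqrt{2n}\,\rceil$ fixed nodes,
including the initial root. We call them \emph{hubs}, and the other nodes
\emph{ordinary}. Let $z$ be the most recent hub. Nodes more recent than $z$ are
\emph{young}, and nodes less recent than $z$ are \emph{old}. Rules (R1) and
(R2) now say that the target of an old node is $z$, and that every other target
is the root. Call this algorithm $\mathcal B_2$. It is deterministic and local,
and its states and messages have $O(1)$ words.

\begin{theorem}\label{th:unif}
Let $n\ge4$. Algorithm $\mathcal B_2$ serves $m$ independent uniform sequential
requests with at most $\bigl(34+O(n^{-1/2})\bigr)m+12n$ messages in
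expectation.
\end{theorem}
\begin{proof}
Let $c_t$ be the number of edges in the path of request $t$, and let
$C=\sum_{t\le m}\E(c_t)$. Cut the sequence into \emph{epochs}, by cutting after
each request made by a hub. The expected number of epochs is at most $1+mK/n$.
We classify the edges of a path according to the situation just before the
request. With this convention $z$ is the same throughout an epoch, and it is
the root for the first request of the epoch. An old node stays old until it
makes a request.

\smallskip\noindent\emph{1. Edges from an old ordinary node to an ordinary
node.} After such an edge is used, its source points to hubs until it makes a
request itself. So there are at most $m+n$ of these edges.

\smallskip\noindent\emph{2. Edges from an old hub to a node other than $z$.}
After such an edge is used, its source points to $z$ for the rest of the epoch.
So their expected number is at most $K(1+mK/n)$.

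\smallskip\noindent\emph{3. Other edges from old nodes.} Such an edge enters
$z$ or an old hub. In the second case, the next edge is of type 2 or enters
$z$. So their expected number is at most $2m+K(1+mK/n)$.

\smallskip\noindent\emph{4. Edges from $z$ onwards, in paths which contain
$z$.} Suppose that request $t$ has such edges, so that $z$ is not the root. Let
$s<t$ be the last request whose path contained $z$; it belongs to the same
epoch. Then $\Last(z)=x_s$, and $x_s$ has rank at most $t-s$. So request $t$
has at most $t-s$ such edges. The intervals $(s,t]$ are disjoint, and the total
is at most $m$.

\smallskip\noindent\emph{5. Edges from young nodes, in paths which avoid $z$.}
Let $y$ be the first young node on the path of request $t$, and let $s$ be the
time of its last request. The requesters $x_s,\dots,x_{t-1}$ are ordinary, and
there are at most $t-1-s$ edges after $y$. The nodes before $y$ have been old
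throughout the epoch. None of them was on the path of one of the requests
$s,\dots,t-1$, for it would then point to $z$. Hence $x_t$ belongs to $U_s$,
the subtree of $x_s$ just before request $s$.

The set $U_s$ is independent of the later requests. So the expected number of
edges of type 5 is at most
\[
\sum_{s\le m}\frac{\E|U_s|}{n}\sum_{i\ge0}i\Bigl(1-\frac Kn\Bigr)^i
\ \le\ \frac n{K^2}\sum_{s\le m}\E|U_s|.
\]
In any tree, the mean size of a subtree is one more than the mean depth of a
node. Thus $\E|U_s|=1+\E(c_s)$, and the bound is at most $(C+m)/2$.

\smallskip
Adding up the five types,
\[
C\ \le\ 4m+n+2K\Bigl(1+\frac{mK}n\Bigr)+\frac{C+m}2 .
\]
Since $K\le n$, this gives $C\le(9+4K^2/n)m+6n$. The expected number of
messages is $2C$, and $K^2/n=2+O(n^{-1/2})$.
\end{proof}

By Lemma \ref{le:hot}, two consecutive requests by different nodes cannot both
be free. So the optimal average cost is $\Theta(1)$. Algorithm $\mathcal A$
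misses it by a factor $\Theta(\log n)$, even among deterministic local
algorithms with one pointer per node.

\section{Conclusion and open problems}

Leaving idle nodes alone has a price, but the price is not logarithmic. On
sequential requests it is constant for uniform requesters, and
$\Theta(\alpha(n))$ amortized over arbitrary sequences. The quantities
$H_{n-1}$ and $n-1$, familiar from the analysis of $\mathcal A$, reappear as
lower bounds on the cost of a single request.

Algorithm $\mathcal B$ needs random levels, and its deterministic variant needs
many pointers. Can a deterministic local algorithm with one pointer per node
reach $O(\alpha(n))$? Algorithm $\mathcal A$ also has two merits which our
algorithms do not share: it handles overlapping requests without retries, and
it treats all nodes alike, whereas leaders of high level carry much of our
traffic. It would be interesting to know the optimal cost of local algorithms
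when either property is required.

\section*{Appendix}
\setcounter{section}{0}
\renewcommand{\thesection}{\Alph{section}}
\refstepcounter{section}

Randomness served only to keep the requests independent of the levels. It can
be avoided by giving levels to the requests themselves.

\begin{theorem}\label{th:det}
For $n\ge4$ there is a deterministic local algorithm which serves any $m$
sequential requests with $O((m+n)\alpha(n))$ messages of $O(\log n)$ words
each. A node stores one pointer, and one more for each request it has made.
\end{theorem}
\begin{proof}
We run $\mathcal B$ on \emph{virtual nodes} $1,2,3,\dots$, larger numbers being
more recent. The first $n$ are hosted by the real nodes, according to the
initial order, and form a star. Request $t$ creates the virtual node $n+t$,
hosted by the requester. Virtual nodes never move in the order. A pointer
consists of a virtual node and the name of its host. Take $\Lambda$ and
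$\Gamma$ as in Section 4.2. The level of $i$ is the largest $q\le\Lambda$ such
that $2^{q-1}$ divides $i$.

A request follows the pointers from the latest virtual node of the requester to
the root. The new virtual node then becomes the root, and all the virtual nodes
of the path, including the first, point to their targets. Their hosts are at
least as recent as the requester was, so the algorithm is local.

Lemmas \ref{le:run} and \ref{le:spoil} hold with the same proofs, $x$ being the
new virtual node. Let $T=n+m$. It suffices to show that bad pointers are
traversed $O(T)$ times.

Consider first the pointers which leave level $\Lambda$. Virtual nodes of this
level are at least $n$ apart. A request made $\gamma$ steps after the creation
of the requester's previous virtual node therefore meets at most $1+\gamma/n$
of them. For each real node these gaps $\gamma$ add up to at most $T$. So these
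pointers are traversed at most $m+T$ times in all.

It remains to count spoilings at the lower levels. Case (b) does not occur,
because a node of higher level lies between any two nodes of the same level
$r<\Lambda$. Cases (a) and (e) concern at most three nodes per request. Now fix
$q\ge2$. Case (c) applies to at most $T2^{1-q}$ values of $x$, and to fewer
than $2^{q-\pi(q)}$ nodes $v$ for each of them. Case (d) applies to at most
$T2^{1-\pi(q)}$ values of $x$. It applies to at most two nodes $v$ for each of
them, because one of any two consecutive multiples of $2^{q-1}$ has level
exactly $q$. By Lemma \ref{le:guide}, the total is $O(T)$.
\end{proof}

\end{document}
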